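# Efficient functional principal component analysis for non-Gaussian cointegrated functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified functional principal component analysis (FPCA) of Seo (2024) estimates the attractor space of a cointegrated functional time series with a mixed Gaussian error. We improve this limit under weaker assumptions and determine how far it can be improved. Our augmented FPCA is never less efficient than the modified FPCA. It is strictly more efficient for every linear process whose relevant long-run innovation is non-Gaussian. We also obtain the exact local asymptotic minimax risk at every point of the model, and attain it with a single estimator when slightly more than two moments exist. No density, symmetry, invertibility or parametric dynamics is assumed.

## 1 Introduction

A cointegrated functional time series (FTS) in a Hilbert space $\mathcal H$ is the sum of a stationary process and a unit root process confined to a finite dimensional attractor space. Its long-run behavior is described by the orthogonal projection $P^N$ onto that space. Chang et al. (2016) showed that FPCA estimates $P^N$ at rate $T$. Seo (2024, Theorem 3.2) adapted the corrections of Phillips and Hansen (1990) and Harris (1997) to obtain a more concentrated limit, governed by a conditional long-run covariance $\Omega^{S.N}$. Other work treats the number of trends (Nielsen et al., 2023), fractional integration (Seo and Shang, 2022), hypotheses on attractor spaces (Franchi and Paruolo, 2025) and fully modified functional regression (Nam and Seo, 2026). These methods use second moments only. To our knowledge, Seo's limit is the best available for this model.

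This paper shows that the attainable accuracy is governed by a smaller operator $\Omega_0$, which has a variational definition requiring no density. We prove three results.

1. With two moments, an explicit estimator is at least as efficient as the modified FPCA. It is strictly more efficient in every direction in which $\Omega_0$ and $\Omega^{S.N}$ differ (Theorem 3.1). For linear processes, this includes every non-Gaussian direction (Proposition 2.1).
2. With $p>2$ moments, one tuning sequence yields the limit governed by $\Omega_0$ (Theorem 3.2).
3. This limit gives the exact local asymptotic minimax risk over all estimators (Theorem 4.1).

The closest non-Gaussian results are finite dimensional. Jeganathan (1995) and Hodgson (1998a,b) study adaptive estimation under finite-order parametric dynamics and a smooth innovation density. Hallin et al. (2016) and Zhou (2023) study optimal rank tests in finite-order autoregressions. Phillips (1995) allows general dependence, but uses a fixed robust criterion. Our results cover infinite-order, noninvertible and nonlinear dynamics, and appear to be new even when $\dim\mathcal H<\infty$.

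Several ingredients are borrowed. Augmentation by nonlinear functions of residuals is due to Newey (1988) and Im and Schmidt (2008), and Lee et al. (2015) apply it to cointegration tests. Our block regression is a variant of the low-frequency regression of Phillips (2014). The variational form of Fisher information goes back to Huber (1964), and Gaussian smoothing of an unknown error law appears in Stone (1975). The main new step is Lemma B.3, which identifies the score of a general noisy stationary process without using its likelihood.

Section 2 gives the model and defines $\Omega_0$. Section 3 presents the estimator, Section 4 establishes optimality, and Section 5 concludes. Proofs are in the Appendix.

The space $\mathcal H$ is real and separable, and $x\otimes y$ is the map $z\mapsto\langle x,z\rangle y$. For an operator $A$, we write $A^*$ for the adjoint, $A^\dagger$ for the Moore–Penrose inverse, and $A[y]=\langle Ay,y\rangle$. The order on quadratic forms is $\preceq$, and $\|\cdot\|_p$ is the $L^p$ norm. Convergence in distribution of operators refers to the Hilbert–Schmidt norm. Unmarked integrals are over $[0,1]$.

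## 2 Cointegrated FTS in Hilbert space

Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be iid, and let $\mathbb E_t$ denote expectation given $\{\varepsilon_s\}_{s\le t}$. A square integrable Hilbert-valued process is *causal* if $a_t=a(\varepsilon_t,\varepsilon_{t-1},\ldots)$ for a measurable map $a$. Following Wu (2005), let $\delta_{j,p}(a)$ be the $L^p$ norm of the change in $a_j$ when $\varepsilon_0$ is replaced by an independent copy. Put
$$|a|_p=\sum_{j\ge0}(1+j)\delta_{j,p}(a),\qquad a_t^\sharp=\sum_{j\ge0}(\mathbb E_t-\mathbb E_{t-1})a_{t+j}.$$
If $|a|_2<\infty$, the *long-run innovations* $a_t^\sharp$ are stationary martingale differences. Long-run covariances are given by $\Sigma_{ab}=\mathbb E[b_0^\sharp\otimes a_0^\sharp]$ and $\operatorname{LRV}(a)=\Sigma_{aa}$.

Let $P^N$ and $P^S=I-P^N$ be orthogonal projections with ranges $\mathcal H^N$ and $\mathcal H^S$. We observe
$$X_t=\mu+x_t+\mathcal E_t^S,\qquad x_t=x_0+\sum_{s=1}^t\mathcal E_s^N,\qquad t=1,\ldots,T,\tag{2.1}$$
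where $\mathcal E^i_t=P^i\mathcal E_t$. In **Model D0**, $\mu=0$. In **Model D1**, $\mu$ is unknown. Write $\Omega=\operatorname{LRV}(\mathcal E)$ and $\Omega^{ij}=P^i\Omega P^j$.

**Assumption M.** (i) For some $p\ge2$, $\mathcal E$ is a centered causal process in $L^p$ with $|\mathcal E|_p<\infty$, and $x_0\in\mathcal H^N$ is square integrable. (ii) $\varphi=\dim\mathcal H^N=\operatorname{rank}\Omega^{NN}\in[1,\infty)$.

We call $\mathcal E$ *linear* if $\mathcal E_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where $\sum_jj\|\Psi_j\|<\infty$ and $\varepsilon_t$ is a centered $L^p$ variable in some separable Hilbert space.

**Remark 2.1.** The model of Seo (2024) is linear and satisfies Assumption M with $p=2$. In its notation, $\Psi_j=P^N\Phi_j+P^S\widetilde\Phi_j$ and $x_0=P^N\eta_0$. We need neither its Assumption W nor positive definiteness of $\Omega$.

Let $e_t=\mathcal E_t^S-\Omega^{SN}(\Omega^{NN})^\dagger\mathcal E_t^N$. We write $\Omega_\infty$ for $\Omega^{S.N}=\operatorname{LRV}(e)$.

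Let $\mathcal C$ consist of all continuously differentiable functions $\psi:\mathcal H^{\ell+1}\to\mathbb R$ with bounded derivative, for all $\ell\ge0$. Write $\psi_t=\psi(\mathcal E_t,\ldots,\mathcal E_{t-\ell})$. Let $\nabla\psi_t\in\mathcal H$ be the sum of the $\ell+1$ partial gradients at this point. We call $\psi$ *neutral* if $P^S\mathbb E\nabla\psi_0=0$, so that a shift of the series within $\mathcal H^S$ has no first-order effect on its mean. Define
$$\Omega_0[y]=\inf\big\{\operatorname{LRV}(\langle\mathcal E_t,y\rangle-\psi_t):\ \psi\in\mathcal C\text{ neutral}\big\}.\tag{2.2}$$
This is the squared $L^2$ distance from $\langle\mathcal E_0^\sharp,y\rangle$ to the closure $\mathbb N$ of $\{\psi_0^\sharp:\psi\text{ neutral}\}$, so it is a quadratic form. Restricting (2.2) to linear $\psi$ gives $\Omega_\infty[y]$. Hence $\Omega_0\preceq\Omega_\infty$, and $\Omega_0$ is a covariance operator on $\mathcal H^S$.

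**Proposition 2.1.** *Suppose that Assumption M holds.*

*(i) If $\mathcal E$ is Gaussian, then $\Omega_0=\Omega_\infty$.*

*(ii) If $\mathcal E$ is linear and $\langle e_0^\sharp,y\rangle$ is not Gaussian, then $\Omega_0[y]<\Omega_\infty[y]$.*

*(iii) Let $\mathcal E_t=\varsigma_t\gamma_t$ be iid, where $\gamma_t$ is centered Gaussian with covariance of infinite rank and $\varsigma_t>0$ is independent of $\gamma_t$. Then $\Omega_0\preceq\Omega_\infty/(\mathbb E\varsigma_0^2\,\mathbb E\varsigma_0^{-2})$.*

**Remark 2.2.** Part (ii) is a time series analogue of the theorem of Kagan et al. (1965). In (iii), the factor equals $(\nu-2)/\nu$ for Student curves with $\nu>2$ degrees of freedom. It equals zero for Laplace curves, for which $\varsigma_t^2$ is exponential.

## 3 FPCA of cointegrated FTS and asymptotic results

### 3.1 Ordinary and modified FPCA

We take $\varphi$ as known. Substituting a consistent estimator leaves the limits in this section unchanged. Let $\widetilde X_t=X_t$ in Model D0 and $\widetilde X_t=X_t-\bar X$ in Model D1. The ordinary FPCA estimator $\widehat P$ is the projection onto the $\varphi$ leading eigenvectors of $\widehat C=T^{-1}\sum_t\widetilde X_t\otimes\widetilde X_t$.

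Let $W^N$ be Brownian motion with covariance $\Omega^{NN}$, and set
$$m=\int W^N,\qquad \bar W=W^N-m,\qquad M=\int\bar W\otimes\bar W,\qquad\kappa=M^\dagger[m].$$
Complete $a_1=m/\sqrt\kappa$ to a basis $a_1,\ldots,a_\varphi$ of $\mathcal H^N$ that is orthonormal for $\langle M^\dagger\cdot,\cdot\rangle$.

A random operator $\mathrm H$ vanishing on $\mathcal H^S$ is *of type* $(V,V_\kappa)$ if, given $W^N$, the vectors $\mathrm Ha_i$ are independent centered Gaussian with covariance $V$, except that in Model D0 the covariance of $\mathrm Ha_1$ is $V_\kappa$. For $\lambda\in\{0,\infty\}$, let
$$\Omega_{\lambda,\kappa}[y]=\inf_{z\in\mathcal H}\big\{\Omega_\lambda[y-\kappa z]+\kappa\,\Omega_\infty[z]\big\},\tag{3.1}$$
and let $\mathrm H_\lambda$ be of type $(\Omega_\lambda,\Omega_{\lambda,\kappa})$.

We have $\Omega_{\infty,\kappa}=\Omega_\infty/(1+\kappa)$. By the Sherman–Morrison formula, in Model D0,
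$$\mathrm H_\infty=_d\Big(\int W^N\otimes dW^{S.N}\Big)\Big(\int W^N\otimes W^N\Big)^\dagger,$$
where $W^{S.N}$ is an independent Brownian motion with covariance $\Omega_\infty$. In Model D1, $\bar W$ replaces $W^N$. Thus $\mathrm H_\infty+\mathrm H_\infty^*$ is the limit obtained by Seo (2024) for the modified FPCA.

### 3.2 Augmented FPCA

The estimator uses a block length and a fixed dictionary.

**Assumption K.** (i) $h=\lfloor T^a\rfloor$ for some $a\in(0,1)$. (ii) The sequence $g_1,g_2,\ldots$ enumerates the sines and cosines of $\sum_{i=0}^\ell\langle\omega_i,z_i\rangle$, where $\ell\ge0$ and the $\omega_i$ range over a countable dense subset of $\mathcal H$. The $j$th function has $\ell\le j$ and is multiplied by $2^{-j}(1+\sum_i\|\omega_i\|)^{-2}$.

Let $g_t=(g_{j,t})_{j\ge1}\in\ell^2$. Let $\dot g_t$ be the operator $y\mapsto(\langle\nabla g_{j,t},y\rangle)_{j\ge1}$, and put $D=\mathbb E\dot g_0$. Every coordinate of
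$$n_t=g_t-\mathbb Eg_0-D\mathcal E_t$$
is neutral. We use sample versions of these coordinates as additional regressors.

Put $Z_t=\widetilde X_t-\widehat P\widetilde X_{t-1}$. Compute $\hat g_t$ and its derivative from $Z$ in place of $\mathcal E$, keeping the first $h-1$ coordinates and setting the others to zero. Let $I_k=\{kh+1,\ldots,(k+1)h\}$ and $K=\lfloor T/h\rfloor-1$. Let $\widehat D$ be the average of the derivatives over $I_1\cup\dots\cup I_K$. For $k=1,\ldots,K$, define
$$V_k=\frac1{\sqrt h}\sum_{t\in I_k}\widehat PZ_t,\qquad U_k=\frac1{\sqrt h}\sum_{t\in I_k}(I-\widehat P)Z_t,\qquad R_k=\sqrt h\,\widehat PX_{kh}.$$
Let $N_k$ be $h^{-1/2}\sum_{t\in I_k}(\hat g_t-\widehat DZ_t)$, centered at its average over $k$. For block variables, write $\widehat\Sigma_{ab}=K^{-1}\sum_kb_k\otimes a_k$, and let a bar denote the average.

Let $\hat e_k=U_k-\widehat\Sigma_{UV}\widehat\Sigma_{VV}^\dagger V_k$ and $\hat c_k=N_k-\widehat\Sigma_{NV}\widehat\Sigma_{VV}^\dagger V_k$. For a ridge parameter $\lambda>0$, put
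$$\hat e_{\lambda,k}=\hat e_k-\widehat\Sigma_{\hat e\hat c}(\widehat\Sigma_{\hat c\hat c}+\lambda I)^{-1}\hat c_k.$$
Denote the sample second moments of $\hat e_k$, $\hat e_{\lambda,k}$ and $R_k-\bar R$ by $\widehat\Omega_\infty$, $\widehat\Omega_\lambda$ and $S_R$. The least squares slope of $\hat e_{\lambda,k}$ on $R_k$ is
$$\widehat B_1=\Big\{K^{-1}\sum_k(R_k-\bar R)\otimes\hat e_{\lambda,k}\Big\}S_R^\dagger.$$
In Model D1, set $\widehat B=\widehat B_1$. In Model D0, the zero mean carries further information. There we put $\hat\kappa=S_R^\dagger[\bar R]$ and
$$\widehat B=\widehat B_1+(S_R^\dagger\bar R)\otimes\widehat A(\bar{\hat e}-\widehat B_1\bar R),\qquad \widehat A=(\widehat\Omega_\lambda+\lambda I)\{\widehat\Omega_\infty+\lambda I+\hat\kappa(\widehat\Omega_\lambda+\lambda I)\}^{-1}.\tag{3.2}$$
The **augmented FPCA estimator** $\widetilde\Pi_\lambda$ is the projection onto the $\varphi$ leading eigenvectors of $\widehat P+\widehat B+\widehat B^*$.

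To describe its limit, let $c_t=n_t-\Sigma_{n\mathcal E^N}(\Omega^{NN})^\dagger\mathcal E_t^N$. For $0<\lambda<\infty$, put
$$e_{\lambda,t}=e_t-\Sigma_{ec}(\Sigma_{cc}+\lambda I)^{-1}c_t,\qquad\Omega_\lambda=\operatorname{LRV}(e_\lambda).$$
Let $A_\lambda(\kappa)$ be the operator $\widehat A$ of (3.2) with the hats removed. Let $\Omega_{\lambda,\kappa}[y]$ be the expression in braces in (3.1), evaluated at $z=A_\lambda(\kappa)^*y$. As before, $\mathrm H_\lambda$ is of type $(\Omega_\lambda,\Omega_{\lambda,\kappa})$.

**Theorem 3.1.** *Suppose that Assumptions M and K hold with $p=2$. For every fixed $\lambda\in(0,\infty)$,*
$$T(\widetilde\Pi_\lambda-P^N)\to_d\mathrm H_\lambda+\mathrm H_\lambda^*.$$
*Moreover, $\Omega_\lambda\preceq\Omega_\infty$ and $\Omega_{\lambda,\kappa}\preceq\Omega_{\infty,\kappa}$. Both inequalities are strict at every $y$ with $\Omega_0[y]<\Omega_\infty[y]$. Finally, $\mathrm H_\lambda\to_d\mathrm H_0$ as $\lambda\to0$.*

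**Theorem 3.2.** *Suppose that Assumptions M and K hold with some $p>2$, and let $\lambda_T=1/\log T$. Then*
$$T(\widetilde\Pi_{\lambda_T}-P^N)\to_d\mathrm H_0+\mathrm H_0^*.$$

**Remark 3.1.** By Anderson's inequality, for every $\lambda\in[0,\infty)$ and every closed convex symmetric set $\mathcal A$,
$$\Pr(\mathrm H_\lambda+\mathrm H_\lambda^*\in\mathcal A)\ge\Pr(\mathrm H_\infty+\mathrm H_\infty^*\in\mathcal A).$$
This is the criterion by which the modified FPCA improves on the ordinary one. The inequality is strict for $\mathcal A=\{A:|\langle Ax,y\rangle|\le1\}$ whenever $0\ne x\in\mathcal H^N$, $y\in\mathcal H^S$ and $\Omega_0[y]<\Omega_\infty[y]$. For the Laplace curves of Remark 2.2, Theorem 3.2 even gives $\widetilde\Pi_{\lambda_T}-P^N=o_p(T^{-1})$.

**Remark 3.2.** The direction $a_1$ is special in Model D0 because the means of nonlinear functions of the errors are unknown. The same phenomenon occurs in unit root and rank testing (Jansson, 2008; Zhou, 2023).

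## 4 The local asymptotic minimax risk

Fix $(P^N,\mathcal E)$ satisfying Assumption M. Let $\mathcal U_\delta$ be the set of specifications $(P',\mathcal E',x_0',\mu')$ of the same model, D0 or D1, that satisfy Assumption M and
$$\|P'-P^N\|\le\delta,\qquad|\mathcal E'-\mathcal E|_p\le\delta,\qquad\|x_0'\|_2\le1.$$
Here $\mathcal E'$ may be a causal function of $(\varepsilon_t,\varepsilon_t')$, where $\varepsilon'$ is an independent auxiliary iid sequence.

Consider losses $\mathcal L(A)=\rho(\|A\|_\circ)$. The function $\rho\ge0$ is bounded, continuous and nondecreasing, and $\|\cdot\|_\circ$ is any continuous seminorm on the Hilbert–Schmidt operators. For an estimator $\widehat\Pi$ with values in that space, put
$$\mathcal R_{T,\delta}(\widehat\Pi)=\sup_{\mathcal U_\delta}\mathbb E\mathcal L\big(T(\widehat\Pi-P')\big).$$

**Theorem 4.1.** *Suppose that Assumption M holds with $p\ge2$. In Model D0, suppose also that $\mathcal E$ is linear. Then*
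$$\lim_{\delta\to0}\liminf_{T\to\infty}\inf_{\widehat\Pi}\mathcal R_{T,\delta}(\widehat\Pi)=\lim_{\delta\to0}\limsup_{T\to\infty}\inf_{\widehat\Pi}\mathcal R_{T,\delta}(\widehat\Pi)=\mathbb E\mathcal L(\mathrm H_0+\mathrm H_0^*).$$
*If $p>2$ and Assumption K holds, then $\lim_{\delta\to0}\limsup_{T\to\infty}\mathcal R_{T,\delta}(\widetilde\Pi_{\lambda_T})$ has the same value. When $\mathcal E$ is linear, these statements remain true if $\mathcal U_\delta$ is restricted to linear processes.*

**Remark 4.1.** The theorem applies at every process covered by Seo (2024, Theorem 3.2), including noninvertible processes and those with discrete innovations. By Proposition 2.1, the limit of the modified FPCA is optimal at Gaussian processes. It is suboptimal at every linear process for which $e_0^\sharp$ is non-Gaussian.

## 5 Concluding remarks: some cautions and future directions

We have identified the best attainable accuracy for the attractor space and constructed an estimator that reaches it. The results are asymptotic. The dictionary weights and $\lambda_T$ were chosen for the proofs, and finite sample tuning remains to be studied.

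With exactly two moments, fixed values of $\lambda$ come arbitrarily close to the minimax risk, but we do not claim that one sequence $\lambda_T$ serves every process. The neighborhoods in Theorem 4.1 are nonparametric and shrink after $T\to\infty$, so structural knowledge of the errors may permit a smaller risk. Linear time trends, and the lower bound for nonlinear errors in Model D0, are not treated here.

## Appendix A Preliminaries

Let $a$ be centered and causal with $|a|_p<\infty$. Put $\mathcal D_t=\mathbb E_t-\mathbb E_{t-1}$ and $\tau_j=\sum_{i\ge j}\delta_{i,2}(a)$, so that $\sum_j\tau_j=|a|_2$. Jensen's inequality and telescoping give
$$\|\mathcal D_0a_j\|_p\le\delta_{j,p}(a),\qquad\|\mathbb E_0a_j\|_2\le\tau_j,\qquad\|a_j-\mathbb E[a_j\mid\varepsilon_1,\ldots,\varepsilon_j]\|_2\le\tau_j.\tag{A.1}$$
With $\tilde a_t=\sum_{j\ge1}\mathbb E_ta_{t+j}$, we obtain the decomposition of Gordin (1969) and, for every $n\ge1$, the bounds
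$$a_t=a_t^\sharp+\tilde a_{t-1}-\tilde a_t,\qquad\|\tilde a_t\|_2\le|a|_2,\qquad\|a_0^\sharp\|_2\le n\|a_0\|_2+|a|_2/n.\tag{A.2}$$
The Burkholder and Doob inequalities, applied to each term of $a_t=\sum_j\mathcal D_{t-j}a_t$, give
$$\Big\|\max_{t\le n}\big\|\textstyle\sum_{s=1}^ta_s\big\|\Big\|_p\le C\sqrt n\,|a|_p.\tag{A.3}$$
If $d_k$ are martingale differences with $\|d_k\|_2\le\beta$, and $b_k$ are predictable with $\max_k\|b_k\|=O_p(\alpha)$, then
$$K^{-1/2}\sum_{k\le K}b_k\otimes d_k=O_p(\alpha\beta).\tag{A.4}$$
This follows by replacing $b_k$ with $b_k1\{\|b_k\|\le C\alpha\}$ and computing the second moment.

We also use Anderson's (1955) inequality. Translating a centered Gaussian vector, or increasing its covariance, cannot increase the probability of a closed convex symmetric set.

**Lemma A.1.** *Let $h\ge1$, $F_k=h^{-1/2}\sum_{t\in I_k}a_t$ and $F_k^\sharp=h^{-1/2}\sum_{t\in I_k}a_t^\sharp$. The variables $F_k^\circ=\mathbb E[F_k\mid\varepsilon_t,t\in I_k]$ are iid. Put $S_k=K^{-1/2}\sum_{j=0}^{k-1}F_j$, and define $S_k^\circ$ likewise. Uniformly over processes with bounded $|a|_2$,*
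$$\|F_k-F_k^\circ\|_2+\|F_k-F_k^\sharp\|_2=O(h^{-1/2}),\qquad\max_{k\le K+1}\|S_k-S_k^\circ\|=O_p(h^{-1/2}),$$
$$K^{-1/2}\sum_{k=1}^K(S_k\otimes F_k-S_k^\circ\otimes F_k^\circ)=O_p(h^{-1/2}).$$

*Proof.* The first bound follows from (A.1) and (A.2). Next,
$$F_k-F_k^\circ=(F_k^\sharp-F_k^\circ)+h^{-1/2}(\tilde a_{kh}-\tilde a_{(k+1)h}).$$
The first term is a martingale difference of size $O(h^{-1/2})$, and the second telescopes. Doob's inequality and $\max_k\|\tilde a_{kh}\|=O_p(K^{1/2})$ give the second bound.

For the third bound, write the summand as
$$S_k\otimes(F_k^\sharp-F_k^\circ)+(S_k-S_k^\circ)\otimes F_k^\circ+h^{-1/2}S_k\otimes(\tilde a_{kh}-\tilde a_{(k+1)h}).$$
Apply (A.4) to the first two terms. Apply summation by parts and the Cauchy–Schwarz inequality to the last. ∎

**Lemma A.2.** *Let $\Upsilon_k$ be a centered, row-wise iid, Hilbert-valued array that satisfies Lindeberg's condition and whose covariance converges in trace norm. Its normalized partial sums converge to a Brownian motion $\mathbb W$ with the limiting covariance. Jointly, $K^{-1}\sum_{j<k\le K}\Upsilon_j\otimes\Upsilon_k\to_d\int\mathbb W\otimes d\mathbb W$.*

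*Proof.* Use the invariance principle for finitely many coordinates and Doob's inequality for the remainder. For the double sum, freeze the partial sums on a fixed grid. By (A.4) and asymptotic equicontinuity, the error vanishes as the mesh tends to zero. ∎

## Appendix B Mathematical proofs

### B.1 Proofs of the results in Sections 2 and 3

#### B.1.1 Preliminary results

**Lemma B.1.** *(i) The span of the $g_j$ is dense in $\mathcal C$ for the seminorm $\|\psi_0^\sharp\|_2+\|\mathbb E\nabla\psi_0\|$.*

*(ii) There are numbers $\gamma_i>0$ and vectors $b_i\in\mathcal H^S$ such that*
$$\Omega_\infty=\Omega_0+\sum_ib_i\otimes b_i,\qquad\Omega_\lambda=\Omega_0+\sum_i\Big(\frac\lambda{\lambda+\gamma_i}\Big)^2b_i\otimes b_i.\tag{B.1}$$

*(iii) For $0<\lambda<\infty$ and all $y,z\in\mathcal H$,*
$$\Omega_{0,\kappa}[y]\le\Omega_{\lambda,\kappa}[y]\le\Omega_\lambda[y-\kappa z]+\kappa\Omega_\infty[z]+\lambda\Big\{\|y-\kappa z\|^2+\kappa\|z\|^2-\frac{\|y\|^2}{1+\kappa}\Big\}.\tag{B.2}$$

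*Proof.* (i) Suppose that functions of a fixed number of arguments have a common Lipschitz constant and converge pointwise together with their gradients. By dominated convergence and (A.2), they converge in the stated seminorm.

Apply this observation to the following approximations in turn. Compose $\psi$ with finite rank projections increasing to $I$. Multiply by a smooth cutoff $\chi(\cdot/r)$ with $r\to\infty$. Periodize with a period tending to infinity. Take Fejér means. Finally, approximate the finitely many frequencies from the countable dense set.

(ii) By (i), $\mathbb N$ is the closed span of the coordinates of $(\mathcal E^N)_0^\sharp$ and $n_0^\sharp$. We may replace $n$ by $c$ here. Let $(\gamma_i,u_i)$ be the eigenpairs of $\Sigma_{cc}$ with $\gamma_i>0$. Put $\nu_i=\gamma_i^{-1/2}\langle c_0^\sharp,u_i\rangle$ and $b_i=\mathbb E[\nu_ie_0^\sharp]$.

The $\nu_i$ are orthonormal. They and $e_0^\sharp$ are uncorrelated with $(\mathcal E^N)_0^\sharp$. Hence $\Omega_0$ is the covariance of $e_0^\sharp-\sum_i\nu_ib_i$. Since $e_{\lambda,0}^\sharp=e_0^\sharp-\sum_i\gamma_i(\gamma_i+\lambda)^{-1}\nu_ib_i$, (B.1) follows.

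(iii) The left inequality follows from $\Omega_0\preceq\Omega_\lambda$. The right side of (B.2) is minimized at $z=A_\lambda(\kappa)^*y$, and the term in braces is nonnegative. ∎

**Lemma B.2.** *Let the $T$th sample follow a specification with $\|P_T-P^N\|\to0$, $|\mathcal E^T-\mathcal E|_p\to0$ and bounded $\|x_0^T\|_2$. Suppose that Assumptions M and K hold.*

*(i) For fixed $\lambda\in(0,\infty)$, $T(\widetilde\Pi_\lambda-P_T)\to_d\mathrm H_\lambda+\mathrm H_\lambda^*$.*

*(ii) Let $p>2$ and $\lambda=\lambda_T$. Every subsequence has a further subsequence along which $T(\widetilde\Pi_\lambda-P_T)\to_d\mathrm H+\mathrm H^*$, where $\mathrm H$ is of type $(V,V_\kappa)$ with $V\preceq\Omega_0$ and $V_\kappa\preceq\Omega_{0,\kappa}$. Equality holds if the specification does not depend on $T$.*

*Proof.* We may take $\mu=0$, since in Model D1 the estimator is invariant to $\mu$.

*Step 1: block moments.* Let $f_t=(\mathcal E_t,n_t)$. By Assumption K, both $\delta_{k,p}(g)$ and $\delta_{k,p}(\dot g)$ are at most $2\sum_{i\le k}2^{-i}\delta_{k-i,p}(\mathcal E)$, where $\dot g$ carries the Hilbert–Schmidt norm. Thus $|f^T|_p$ and $|\dot g^T|_p$ are bounded. Also $\|f_0^T-f_0\|_2\to0$, so (A.2) gives $(f^T)_0^\sharp\to f_0^\sharp$ in $L^2$. Hence $\operatorname{LRV}(f^T)\to\operatorname{LRV}(f)$ in trace norm.

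Apply Lemma A.1 to $f^T$. The variable $F_k^\circ$ is within $o(1)$ in $L^2$ of $h^{-1/2}\sum_{t\in I_k}f_t^\sharp$. The latter satisfies the martingale central limit theorem and has the same second moment as its limit. Therefore $\|F_k^\circ\|^2$ is uniformly integrable. Truncation and independence give
$$K^{-1}\sum_kF_k\otimes F_k=\operatorname{LRV}(f^T)+O_p(r_T)\tag{B.3}$$
for some $r_T\to0$, which we take to be at least $h^{-1/2}+K^{-1/2}$.

If $p>2$, then $\|F_k^\circ\|_p$ is bounded by (A.3), and the same truncation permits $r_T=T^{-c}$ for some $c>0$. In both cases of the lemma, $\lambda^{-C}r_T\to0$ for every $C$. In Steps 2 and 3, all population objects refer to the $T$th specification.

*Step 2: estimated residuals.* Lemma A.1 with $h=1$, together with (A.3) and (A.4), gives $\widehat C-P^N\widehat CP^N=O_p(1)$. By (A.3) and Lemmas A.1 and A.2, $T^{-1}P^N\widehat CP^N$ converges in distribution to $M+m\otimes m$ in Model D0 and to $M$ in Model D1. Both limits have rank $\varphi$ almost surely. The Davis–Kahan inequality therefore gives $Q:=\widehat P-P^N=O_p(T^{-1})$. Since $\widehat P^2=\widehat P$,
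$$Q=-\Theta-\Theta^*+O_p(T^{-2}),\qquad\Theta:=-P^SQP^N.\tag{B.4}$$

Because $\mathcal E_t=X_t-P^NX_{t-1}$, we have $q_t:=Z_t-\mathcal E_t=\beta-QX_{t-1}$. Here $\beta=0$ in Model D0, and $\beta=-(I-\widehat P)\bar X=O_p(T^{-1/2})$ in Model D1. Put $\bar q_k=\beta+\Theta x_{kh}$ and $\omega_k=\max_{|t-kh|\le h}\|q_t-\bar q_k\|$. By (A.3) and (B.4),
$$\max_t\|q_t\|=O_p(T^{-1/2}),\qquad h\sum_k\omega_k^2=O_p(K^{-1}).$$
Taylor's formula gives, uniformly in $k$ and $t\in I_k$,
$$\|\hat g_t-g_t-\dot g_t\bar q_k\|\le C\omega_k+O_p(T^{-1}).$$
Applying (A.3) to $\dot g_t-D$ gives $\widehat D-D=O_p(T^{-1/2})$ and
$$\sum_k\Big\|h^{-1/2}\sum_{t\in I_k}(\dot g_t-D)\bar q_k\Big\|^2=O_p(h^{-1}).$$

Write $a_k\approx b_k$ if $\sum_k\|a_k-b_k\|^2=O_p(r_T^2)$. Let $F_k^N,F_k^S,F_k^n$ be the components of $F_k$. The term $D\bar q_k$ cancels in $\hat g_t-\widehat DZ_t$, and $V_k=h^{-1/2}\widehat P(X_{(k+1)h}-X_{kh})$. Consequently,
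$$V_k\approx F_k^N,\qquad U_k\approx F_k^S+\Theta R_k+\sqrt h\,\beta,\qquad N_k\approx F_k^n-\bar F^n.\tag{B.5}$$

*Step 3: expansion.* We have $\sum_k\|\Theta R_k+\sqrt h\beta\|^2=O_p(1)$. By (B.3) and (B.5), the sample second moments of $(V_k,U_k,N_k)$ are within $O_p(r_T)$ of the corresponding long-run covariances. The Moore–Penrose inverse is locally Lipschitz at fixed finite rank, and the ridge inverses have norm at most $\lambda^{-1}$. Hence the estimated coefficient operators can be replaced by their population versions with error $O_p(\lambda^{-C}r_T)$. Also, uniformly in $k$,
$$R_k/(h\sqrt K)=S_k^N+(Kh)^{-1/2}x_0+O_p(T^{-1}).$$

Define linear maps by $\Gamma_\lambda f_t=e_{\lambda,t}$ and $\Gamma_\infty f_t=e_t$. Let $w_k$ be the $\mathcal H^N$ component of $S_k^\circ$. Let $m_T$ and $M_T$ be its sample mean and covariance, and put $\kappa_T=M_T^\dagger[m_T]$. Substitute (B.5) into the definition of $\widehat B$, and use Lemma A.1 and $Kh/T\to1$. This gives $T(\widehat B-\Theta)=\mathrm H_T+o_p(1)$. In Model D1, $\mathrm H_T$ equals
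$$\bar{\mathrm H}_T=\Big\{K^{-1/2}\sum_k(w_k-m_T)\otimes\Gamma_\lambda F_k^\circ\Big\}M_T^\dagger.$$
In Model D0,
$$\mathrm H_T=\bar{\mathrm H}_T+(M_T^\dagger m_T)\otimes A_\lambda(\kappa_T)\Big\{K^{-1/2}\sum_k\Gamma_\infty F_k^\circ-\bar{\mathrm H}_Tm_T\Big\}.\tag{B.6}$$

Step 4 shows that $\mathrm H_T=O_p(1)$. By (B.4),
$$\widehat P+\widehat B+\widehat B^*=P^N+T^{-1}(\mathrm H_T+\mathrm H_T^*)+o_p(T^{-1}).$$
For small self-adjoint $E$, the leading spectral projection of $P^N+E$ is $P^N+P^SEP^N+P^NEP^S+O(\|E\|^2)$. Since $\mathrm H_T=P^S\mathrm H_TP^N$, we obtain
$$T(\widetilde\Pi_\lambda-P^N)=\mathrm H_T+\mathrm H_T^*+o_p(1).$$
All ranks here are bounded, so the remainder is also small in Hilbert–Schmidt norm.

*Step 4: the limit.* The weight $A_\lambda(\kappa_T)$ is random, and its norm may diverge as $\lambda\to0$. Put $\Lambda=(\Omega_\infty+\lambda I)^{1/2}$ and $\Xi=\Lambda^{-1}(\Omega_\lambda+\lambda I)\Lambda^{-1}$, still for the $T$th specification. Then $0\preceq\Xi\preceq I$, and
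$$A_\lambda(\kappa)=\sum_{i\ge0}\frac{\kappa^i}{(1+\kappa)^{i+1}}A^{(i)},\qquad A^{(i)}=\Lambda\,\Xi(I-\Xi)^i\Lambda^{-1}.\tag{B.7}$$

Let $\eta$ be centered with covariance at most $\Omega_\infty$. In $A^{(i)}\eta$, split the left factor $\Lambda$ into $\Omega_\infty^{1/2}$ and a remainder of norm at most $\sqrt\lambda$. The first resulting vector has covariance at most $\Omega_\infty$. The second has second moment at most
$$\lambda\operatorname{tr}\{\Omega_\infty(\Omega_\infty+\lambda I)^{-1}\}.$$
This quantity is bounded. It tends to zero when $\lambda\to0$, by the trace norm convergence in Step 1.

It follows that, for each $n$, the joint covariances of
$$\big((\mathcal E^N)_0^\sharp,\ \Gamma_\lambda f_0^\sharp,\ A^{(i)}\Gamma_\lambda f_0^\sharp,\ A^{(i)}\Gamma_\infty f_0^\sharp\big)_{i\le n}$$
are relatively compact in trace norm. For fixed $\lambda$, they converge. Pass to a subsequence along which they converge for every $n$.

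Replacing $f_0^\sharp$ by $F_k^\circ$ changes these covariances by $O(\lambda^{-C}h^{-1/2})$. Lindeberg's condition follows from uniform integrability in case (i), and from the $p$th moment bound in case (ii). Thus Lemma A.2 applies to (B.6) with the series (B.7) truncated. After truncating $w_k$ as in (A.4), the martingale sums involving $A^{(i)}$ have second moments bounded uniformly in $i$ and $T$. Since $\kappa_T$ is tight, the geometric tail of (B.7) is negligible. Hence $\mathrm H_T\to_d\mathrm H$, the Brownian version of $\mathrm H_T$.

The other Brownian components are uncorrelated with $W^N$, and so independent of it. The functions $1$ and $\phi_j=\langle M^\dagger\bar W,a_j\rangle$, $j\le\varphi$, are orthonormal in $L^2[0,1]$. The vector $\mathrm Ha_j$ is the integral of $\phi_j$ against the Brownian motion associated with $\Gamma_\lambda$. The exception is $\mathrm Ha_1$ in Model D0. It is the sum of the integrals of $\phi_1$ and $1$ against the motions associated with $(I-\kappa A_\lambda(\kappa))\Gamma_\lambda$ and $\sqrt\kappa A_\lambda(\kappa)\Gamma_\infty$, respectively.

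Restoring the index $T$, we conclude that $\mathrm H$ is of type $(\lim\Omega_\lambda^T,\lim\Omega_{\lambda,\kappa}^T)$. This proves (i).

In case (ii), (B.1) gives $\Omega_{\lambda_T}^T\preceq\Omega_{\lambda'}^T\to\Omega_{\lambda'}$ for every fixed $\lambda'>0$. Letting $\lambda'\to0$ yields $V\preceq\Omega_0$. Taking limits in (B.2) for fixed $z$, and then the infimum over $z$, yields $V_\kappa\preceq\Omega_{0,\kappa}$. For a fixed specification, (B.1) and (B.2) also give the reverse inequalities. ∎

#### B.1.2 Proofs of the main results

**Proof of Proposition 2.1.** Write $\eta_t=\langle e_t,y\rangle=\langle\mathcal E_t,\tilde y\rangle$, where $y-\tilde y\in\mathcal H^N$. Then $\Omega_0[y]=\Omega_\infty[y]$ if and only if $\eta_0^\sharp\perp\mathbb N$.

(i) Gaussian integration by parts gives $\Sigma_{\psi\eta}=\langle\mathbb E\nabla\psi_0,\Omega\tilde y\rangle$. This vanishes for neutral $\psi$, because $\Omega\tilde y\in\mathcal H^S$.

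(ii) Suppose that $\eta_0^\sharp\perp\mathbb N$. Put $v=\Omega_\infty[y]$ and $S_n=\eta_1+\dots+\eta_n$. If $\chi$ is a sine or cosine, then $\chi(S_n)-n\mathbb E\chi'(S_n)\,\eta_n$ is neutral. Therefore
$$\sum_{s\le n}\mathbb E[\eta_s^\sharp\exp(\mathrm i\theta S_n)]=\mathrm in\theta v\,\mathbb E\exp(\mathrm i\theta S_n).\tag{B.8}$$

Write $\eta_t=\sum_j\langle\varepsilon_{t-j},b_j\rangle$ and $b=\sum_jb_j$. Then $\eta_s^\sharp=\langle\varepsilon_s,b\rangle$ and $S_n=\sum_{s\le n}\langle\varepsilon_s,b_{n,s}\rangle$, where $b_{n,s}=\sum_{t=\max(s,1)}^nb_{t-s}$. Near $x=0$, the function
$$\Phi(x)=\frac{\mathbb E[\eta_0^\sharp\exp(\mathrm i\langle\varepsilon_0,x\rangle)]}{\mathbb E\exp(\mathrm i\langle\varepsilon_0,x\rangle)}$$
is Lipschitz, and $\Phi(0)=0$. The $b_{n,s}$ are uniformly bounded, and $\sum_{s\le0}\|b_{n,s}\|\le\sum_jj\|b_j\|$.

Hence $\mathbb E\exp(\mathrm i\theta S_n)\ne0$ on an interval around zero that does not depend on $n$. There, independence turns (B.8) into $n^{-1}\sum_{s\le n}\Phi(\theta b_{n,s})=\mathrm i\theta v$. Letting $n\to\infty$ gives $\Phi(\theta b)=\mathrm i\theta v$. So the characteristic function of $\eta_0^\sharp$ equals $\exp(-v\theta^2/2)$ near zero. The variable therefore has Gaussian moments and is Gaussian.

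(iii) Choose $y_1,\ldots,y_n$ such that the $\langle\gamma_0,y_i\rangle$ are independent standard normal variables, independent of $\langle\gamma_0,\tilde y\rangle$. Let
$$\psi_0=w\Big(n^{-1}\sum_i\langle\mathcal E_0,y_i\rangle^2\Big)\chi(\eta_0).$$
Here $w$ is smooth with compact support in $(0,\infty)$ and $0\le w(x)\le1/x$. The function $\chi$ is a smooth odd truncation of the identity. By symmetry, $\mathbb E\nabla\psi_0=\mathbb E[w\chi']\tilde y$. Thus (2.2) gives
$$\Omega_0[y]\le\mathbb E[w^2\chi^2]/(\mathbb E[w\chi'])^2.$$
Remove the truncation and let $n\to\infty$. The argument of $w$ tends to $\varsigma_0^2$, and the limit of the bound is at most $\mathbb E\langle\gamma_0,\tilde y\rangle^2/\mathbb Ew(\varsigma_0^2)$. Finally, let $w(x)\uparrow1/x$. ∎

**Proof of Theorems 3.1 and 3.2.** The limits follow from Lemma B.2. The comparisons follow from (B.1) and from (B.2) with $z=y/(1+\kappa)$, which gives
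$$\Omega_{\lambda,\kappa}\preceq(\Omega_\lambda+\kappa\Omega_\infty)/(1+\kappa)^2.$$
By (B.1) and (B.2), $\Omega_\lambda[y]\to\Omega_0[y]$ and $\Omega_{\lambda,\kappa}[y]\to\Omega_{0,\kappa}[y]$ as $\lambda\to0$. All these operators are dominated by $\Omega_\infty$, so the convergence holds in trace norm. Hence $\mathrm H_\lambda\to_d\mathrm H_0$. ∎

### B.2 Proof of the result in Section 4

#### B.2.1 Preliminary results

Let $\mathcal S\subset\mathcal H^S$ be finite dimensional, and let $P_d$ project onto $\mathcal H_d=\mathcal H^N\oplus\mathcal S$. For $\sigma>0$, put
$$Y_t=P_d\mathcal E_t+\sigma\xi_t,\qquad\mathbf Y=(Y_1,\ldots,Y_T),$$
where the $\xi_t$ are iid standard Gaussian in $\mathcal H_d$ and independent of $\varepsilon$. Until the last step of this appendix, all objects of Section 2 refer to $Y$, with innovations $(\varepsilon_t,\xi_t)$.

Project $\sigma^{-1}P^S\xi_t$ coordinatewise onto the closure of $\{\psi_t^\sharp:\psi\in\mathcal C\}$. Call the projection $s_t$ and the residual $\zeta_t$. Both are stationary martingale differences. Gaussian integration by parts gives
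$$\mathbb E[\psi_0^\sharp s_0]=\sigma^{-1}\sum_{j\ge0}\mathbb E[\psi_jP^S\xi_0]=P^S\mathbb E\nabla\psi_0.\tag{B.9}$$
Taking $\psi$ linear shows that $s_0$ is uncorrelated with $P^NY_0^\sharp$, and that $\mathbb E[e_0^\sharp\otimes s_0]=I$ on $\mathcal S$. In particular, $J=\mathbb E[s_0\otimes s_0]$ is invertible on $\mathcal S$.

By (B.9), $\mathbb N$ is the orthogonal complement of the finitely many coordinates of $s_0$ within the closure of $\{\psi_0^\sharp\}$. Consequently, $\Omega_0=J^{-1}$.

**Lemma B.3.** *Uniformly in $n\le T$, $\big\|\mathbb E[\sum_{t=1}^n\zeta_t\mid\mathbf Y]\big\|_2=o(\sqrt T)$.*

*Proof.* Consider one coordinate, and write $S_n=\sum_{t=1}^n\zeta_t$. By the martingale central limit theorem, the variables $S_n^2/n$ are uniformly integrable. It therefore suffices to prove that $\mathbb E[F(\mathbf Y)S_n]=o(\sqrt T)$, uniformly in $n\le T$ and in $F\in\mathcal C$ with $|F|\le1$. We use the fact that convolving a function bounded by one with $N(0,v^2I)$ makes it $v^{-1}$-Lipschitz in any dimension.

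*Step 1: functions of the first $n$ observations.* Let $G=G(Y_1,\ldots,Y_n)$, with $G\in\mathcal C$ and $|G|\le1$. The orthogonality that defines $\zeta$ states that
$$\sum_{-\infty<t\le n}\mathbb E[\zeta_tG]=0.$$
For $t\le0$, we may integrate out $\xi_1,\ldots,\xi_n$. This leaves a $\sigma^{-1}$-Lipschitz function of $\mathcal E_1,\ldots,\mathcal E_n$. Since $\zeta_t=\mathcal D_t\zeta_t$,
$$|\mathbb E[\zeta_tG]|\le\sigma^{-1}\|\zeta_0\|_2\sum_{j\ge1}\delta_{j-t,2}(\mathcal E).$$
Summing over $t\le0$ gives a bound that is free of $n$:
$$|\mathbb E[GS_n]|\le\sigma^{-1}\|\zeta_0\|_2\,|\mathcal E|_2.\tag{B.10}$$

*Step 2: smoothing.* Fix $\epsilon>0$. Write $\xi_t=\sqrt{1-\eta^2}\,\xi_t'+\eta\xi_t''$ with independent standard Gaussian sequences. Put $v=\sigma\eta$ and $Y_t'=Y_t-v\xi_t''$. Let $\zeta_t'=\mathbb E[\zeta_t\mid\varepsilon,\xi']$, with partial sums $S_n'$.

The Ornstein–Uhlenbeck semigroup is strongly continuous, so we can fix $\eta>0$ with $\|\zeta_0-\zeta_0'\|_2\le\epsilon$. Both sequences are martingale differences, and so $\|S_n-S_n'\|_2\le\epsilon\sqrt n$. With $\widetilde F(\mathbf y)=\mathbb EF(\mathbf y+v\boldsymbol\xi'')$, it follows that
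$$|\mathbb E[F(\mathbf Y)S_n]-\mathbb E[\widetilde F(\mathbf Y')S_n']|\le\epsilon\sqrt T.$$

*Step 3: deleting a window.* Choose $\ell$ with $2\sum_{j>\ell}\tau_j\le\epsilon v$, where $\tau_j$ refers to $\mathcal E$. Consider $R$ adjacent windows of length $\ell$ ending at $n$. The number $R$ will not depend on $T$, so the case $n\le R\ell$ is trivial.

Let $\mathbf y^{(i)}$ be $\mathbf y$ with its $i$th window $\mathbf y_i$ set to zero. Then
$$\widetilde F(\mathbf y^{(i)})-\widetilde F(\mathbf y)=\mathbb E[F(\mathbf y+v\boldsymbol\xi'')(\mathsf L_i-1)],$$
where the Gaussian likelihood ratios $\mathsf L_i$ are independent, with mean one and variance at most $\exp(\|\mathbf y_i\|^2/v^2)$. Bessel's inequality, applied to the windows with $\|\mathbf y_i\|\le c$, gives
$$\frac1R\sum_{i=1}^R\|\widetilde F(\mathbf Y'^{(i)})-\widetilde F(\mathbf Y')\|_2^2\le\frac{\exp(c^2/v^2)}R+4\Pr\big(\|(Y_1',\ldots,Y_\ell')\|>c\big).$$
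Choose $c$, and then $R$, to make this at most $\epsilon^2$. Some nonrandom window $\{n'+1,\ldots,n'+\ell\}$ can then be set to zero at an $L^2$ cost of at most $\epsilon$.

*Step 4: separating past and future.* For $t>n'+\ell$, recompute $Y_t'$ with independent copies of $\{\varepsilon_s\}_{s\le n'}$, and call the result $Y_t''$. By (A.1) and the choice of $\ell$, this changes $\widetilde F$ by at most $\epsilon$ in $L^2$. Also, $\|S_n'-S_{n'}'\|_2\le\sqrt{R\ell}\,\|\zeta_0\|_2$.

The sequence $Y''$ is independent of $(Y_1',\ldots,Y_{n'}',S_{n'}')$. Integrating out $Y''$ and $\{\xi_t''\}_{t>n'}$ gives
$$\mathbb E[\widetilde F(Y_1',\ldots,Y_{n'}',0,Y'')S_{n'}']=\mathbb E[G(Y_1,\ldots,Y_{n'})S_{n'}']$$
for some $G\in\mathcal C$ with $|G|\le1$. Replace $S_{n'}'$ by $S_{n'}$ and apply (B.10). Altogether,
$$|\mathbb E[F(\mathbf Y)S_n]|\le2(1+\|\zeta_0\|_2)\,\epsilon\sqrt T+O(1),$$
uniformly in $F$ and $n$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

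For a linear map $B:\mathcal H^N\to\mathcal S$ and a vector $b\in\mathcal S$, put
$$w_t=T^{-1/2}\sum_{s=1}^tP^NY_s,\qquad q_t=T^{-1/2}(Bw_t+b).$$
The shift $\mathbf q=(q_1,\ldots,q_T)$ lies in $\mathcal S^T$ and depends only on $P^N\mathbf Y$. Let $\pi_0$ be the smooth positive density of $\mathbf Y$. Then $\mathbf Y+\mathbf q$ has density $\pi_0(\mathbf y-\mathbf q(\mathbf y))$.

**Lemma B.4.** *The law of $\mathbf Y-\mathbf q$ is contiguous to that of $\mathbf Y$, and*
$$\log\frac{\pi_0(\mathbf Y-\mathbf q)}{\pi_0(\mathbf Y)}=\sum_{t=1}^T\langle q_{t-1},s_t\rangle-\frac12\sum_{t=1}^TJ[q_t]+o_p(1).$$

*Proof.* The event $\mathcal G=\{\max_t\|w_t\|\le c\}$ has probability close to one for large $c$, and $\|\mathbf q\|$ is bounded on it. Given $\varepsilon$ and $P^N\xi$, the vector $P^S\mathbf Y$ is Gaussian with covariance $\sigma^2I$. A change of measure and the Cauchy–Schwarz inequality give
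$$\mathbb E[1_{\mathcal G}|\Phi(\mathbf Y-u\mathbf q)|]\le C\|1_{\mathcal G}\Phi(\mathbf Y)\|_2\tag{B.11}$$
for all measurable $\Phi$ and all $u\in[0,1]$. This proves contiguity.

Let $\mathsf S(\mathbf y)$ be the derivative of $\log\pi_0$ in the direction $-\mathbf q(\mathbf y)$. The log ratio equals $\int\mathsf S(\mathbf Y-u\mathbf q)\,du$. Differentiating the Gaussian convolution gives
$$\mathsf S(\mathbf Y)=\sum_t\langle q_t,\mathbb E[s_t+\zeta_t\mid\mathbf Y]\rangle.$$

Divide the sample into $R$ nearly equal intervals. Let $\bar q_t$ be the value of $q$ just before the interval containing $t$. By Lemma B.1(i), there is a centered $\mathcal S$-valued trigonometric polynomial $\psi$, with $\ell$ lags, such that $\|\psi_0^\sharp-s_0\|_2\le R^{-2}$. Put $\bar{\mathsf S}(\mathbf Y)=\sum_{t>\ell}\langle\bar q_t,\psi_t\rangle$. We claim that
$$\limsup_T\|1_{\mathcal G}(\mathsf S-\bar{\mathsf S})(\mathbf Y)\|_2\le CR^{-1/2}.$$
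Indeed, $s_t+\zeta_t=\sigma^{-1}P^S\xi_t$ is independent of $\mathbf q$, so replacing $q_t$ by $\bar q_t$ costs $O(R^{-1/2})$ by (A.3). Lemma B.3 then removes the $\zeta_t$. By (A.2), replacing $s_t$ by $\psi_t$ costs $O(R^{-1})+o(1)$.

By (B.11), we may therefore use $\bar{\mathsf S}$ in the integral. The process $\sqrt Tq_{\lfloor Tr\rfloor}$ is asymptotically equicontinuous. Taylor's formula and the ergodic theorem then give, uniformly in $u$,
$$\bar{\mathsf S}(\mathbf Y-u\mathbf q)=\bar{\mathsf S}(\mathbf Y)-u\sum_t\langle\bar q_t,J_\psi q_t\rangle+o_p(1).$$
Here $J_\psi$ is the mean derivative of $\psi$ under a common shift in $\mathcal S$. By (B.9), $\|J_\psi-J\|\le CR^{-2}$.

Finally, use (A.2) and (A.4). Both $\bar{\mathsf S}(\mathbf Y)-\sum_t\langle q_{t-1},s_t\rangle$ and $\sum_t\langle\bar q_t,J_\psi q_t\rangle-\sum_tJ[q_t]$ vanish in probability as $T\to\infty$ and then $R\to\infty$. ∎

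#### B.2.2 Proof of the main result

**Proof of Theorem 4.1.** For the upper bounds, choose $\delta_i\to0$, $T_i\to\infty$ and specifications that approach the iterated limit of the suprema. By Lemma B.2(i),
$$\lim_{\delta\to0}\limsup_T\mathcal R_{T,\delta}(\widetilde\Pi_\lambda)=\mathbb E\mathcal L(\mathrm H_\lambda+\mathrm H_\lambda^*).$$
This tends to the asserted value as $\lambda\to0$. Lemma B.2(ii) and Anderson's inequality give the upper bound for $\widetilde\Pi_{\lambda_T}$.

For the lower bound, fix $\delta>0$. By dominated convergence, $|Y-\mathcal E|_p<\delta/2$ when $\mathcal S$ is large enough and $\sigma$ is then small enough. We construct specifications indexed by $\vartheta=(B,b)$.

*Step 1: Model D1.* Set $\mu=b/\sqrt T$ and
$$X_t-\mu=(I+B/T)\sum_{s=1}^tP^NY_s+P^SY_t.\tag{B.12}$$
This has the form (2.1), with $P'$ the projection onto the graph of $B/T$. Specifically,
$$T(P'-P^N)=B+B^*+O(T^{-1}),\qquad\mathcal E_t'=Y_t+T^{-1}BP^NY_t-P'P^SY_{t-1},$$
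and $x_0'=P'P^SY_0$. The specification belongs to $\mathcal U_\delta$ for large $T$, uniformly for bounded $\vartheta$. It is linear if $\mathcal E$ is. With $X_0$ set to zero, the invertible transformation $X_t\mapsto X_t-P^NX_{t-1}$ turns the data into $\mathbf Y+\mathbf q$. Lemma B.4 therefore gives the likelihood ratio.

*Step 2: Model D0.* We offset the intercept by tilting the innovations $\epsilon_t=(\varepsilon_t,\xi_t)$. By linearity, $Y_t^\sharp$ is a linear function of $\epsilon_t$. Let $d_t$ be $Y_t^\sharp1\{\|Y_t^\sharp\|\le T^{1/4}\}$ minus its mean. Choose $b_T$ with $\mathbb E[\langle d_0,b_T\rangle Y_0^\sharp]=b$. Then $b_T\to\Omega^{-1}b$.

Let $\epsilon_t^b$ be iid with density $1-T^{-1/2}\langle b_T,d_t\rangle$ relative to the law of $\epsilon_t$. This density is uniformly $1+O(T^{-1/4})$. Thus $\epsilon_t^b$ can be obtained by replacing $\epsilon_t$, with probability $O(T^{-1/4})$, by an independent draw from a density bounded by two. Under this coupling, $\|\epsilon_t^b-\epsilon_t\|_p\to0$.

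The linear process $Y^b$ driven by $\epsilon^b$ has mean $-b/\sqrt T$. Use the centered linear process $Y^b+b/\sqrt T$ in (B.12), with $\mu=0$. This specification lies in $\mathcal U_\delta$ for large $T$, and the transformed data are $\mathbf Y^b+\mathbf q(\mathbf Y^b)$.

Let $\pi_b$ be the density of $\mathbf Y^b$. We claim that
$$\log\frac{\pi_b(\mathbf Y)}{\pi_0(\mathbf Y)}=-\Big\langle\Omega^{-1}b,T^{-1/2}\sum_tY_t\Big\rangle-\frac12\Omega^{-1}[b]+o_p(1).\tag{B.13}$$
First tilt only the innovations dated $t\le0$. The expected sum of the norms of the changes in $Y_1,\ldots,Y_T$ is at most $\|\epsilon_0^b-\epsilon_0\|_2\sum_jj\|\Psi_j\|\to0$. Because of the Gaussian noise at $t=1,\ldots,T$, the law of $\mathbf Y$ changes by $o(1)$ in total variation.

Next tilt the innovations dated $1,\ldots,T$. By Taylor's formula and (A.2), the logarithm of the product of their densities equals the right side of (B.13). The product and its limit both have mean one, so the product is uniformly integrable. Conditioning on the observations proves (B.13). By contiguity, (B.13) also holds with $\mathbf Y-\mathbf q$ in place of $\mathbf Y$.

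*Step 3: the information.* Put $J'=0$ in Model D1, and $J'=\Omega_\infty^{-1}=P^S\Omega^{-1}P^S$ on $\mathcal S$ in Model D0. Then $J'\preceq J$. By Lemma B.4 and (B.13), the log likelihood ratio of $\vartheta$ against zero is
$$\langle\vartheta,\Delta_T\rangle-\tfrac12\mathcal I_T[\vartheta]+o_p(1),\qquad\mathcal I_T\succeq0.$$
The martingale invariance principle and the grid argument of Lemma A.2 give $(\Delta_T,\mathcal I_T)\to_d(\Delta,\mathcal I)$, where
$$\langle\vartheta,\Delta\rangle=\int\langle BW^N+b,dW^s\rangle-\langle J'b,W^e(1)\rangle,$$
$$\mathcal I[\vartheta]=\int J[B\bar W]+J'[Bm]+(J-J')[Bm+b].$$
The Brownian motions $W^s$ and $W^e$ correspond to $s_t$ and $e_t$. By (B.9), they are independent of $W^N$ and have cross covariance $I$. Hence $\Delta$ is $N(0,\mathcal I)$ given $W^N$. Moreover,
$$\min_b\mathcal I[(B,b)]=\sum_iJ[Ba_i]+\kappa J'[Ba_1].\tag{B.14}$$
We have $J^{-1}=\Omega_0$, and (3.1) gives $(J+\kappa\Omega_\infty^{-1})^{-1}=\Omega_{0,\kappa}$. Thus (B.14) is the conditional precision form of the operator $\mathrm H_0$ associated with $Y$. Denote that operator by $\mathrm H_0^Y$.

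*Step 4: a Bayes bound.* This is the usual argument for mixed normal experiments (see Jeganathan, 1995). Put the prior $\nu=N(0,\tau I)$ on $\vartheta$, and let
$$\mathsf L_T(\vartheta)=\exp\big(\langle\vartheta,\Delta_T\rangle-\mathcal I_T[\vartheta]/2\big).$$
On $\mathcal G=\{\|\Delta_T\|<c\}$, this is bounded by the $\nu$-integrable function $\exp(c\|\vartheta\|)$. The prior mass of parameters outside $\mathcal U_\delta$ tends to zero. Dominated convergence and uniform continuity of $\mathcal L$ give, uniformly over estimators,
$$\mathcal R_{T,\delta}(\widehat\Pi)\ge\mathbb E\Big[1_{\mathcal G}\int_\vartheta\mathcal L\big(T(\widehat\Pi-P^N)-B-B^*\big)\mathsf L_T\,d\nu\Big]-o(1).$$

The measure $\mathsf L_T\,d\nu$ is proportional to a Gaussian law with precision $\mathcal I_T+\tau^{-1}I$. Let $r_\tau(\mathcal I_T)$ be the expectation of $\mathcal L(B+B^*)$ under the centered Gaussian law with this precision. By Anderson's inequality, the inner integral is at least $r_\tau(\mathcal I_T)\int_\vartheta\mathsf L_T\,d\nu$.

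Let $T\to\infty$ and then $c\to\infty$. The limit of $\mathsf L_T(\vartheta)$ has conditional mean one given $W^N$, so Fatou's lemma yields the lower bound $\mathbb Er_\tau(\mathcal I)$. By (B.14), this tends to $\mathbb E\mathcal L(\mathrm H_0^Y+\mathrm H_0^{Y*})$ as $\tau\to\infty$.

*Step 5: removing the perturbation.* We now mark the objects of $Y$ by a superscript. If $\psi$ is neutral for $Y$, then $\mathbb E[\psi_t\mid\varepsilon]$ is a neutral function of $\mathcal E$. It is linear when $\psi$ is. Conditioning reduces the variance of every partial sum, so (2.2) gives
$$\Omega_0^Y\succeq P_d\Omega_0P_d,\qquad\Omega_\infty^Y\succeq P_d\Omega_\infty P_d.$$
By (3.1), also $\Omega_{0,\kappa}^Y\succeq P_d\Omega_{0,\kappa}P_d$.

The trend limit for $Y$ can be written as $C_\sigma W^N$, where $C_\sigma=(\Omega^{NN}+\sigma^2I)^{1/2}(\Omega^{NN})^{-1/2}$ on $\mathcal H^N$. This transformation leaves $\kappa$ unchanged and sends $a_i$ to $C_\sigma a_i$. Anderson's inequality, conditionally on $W^N$, gives
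$$\mathbb E\mathcal L(\mathrm H_0^Y+\mathrm H_0^{Y*})\ge\mathbb E\mathcal L(\mathrm H'+\mathrm H'^*),\qquad\mathrm H'=P_d\mathrm H_0C_\sigma^{-1}P^N.$$
Let $\sigma\to0$, and then let $P_d$ increase to $I$. The right side tends to $\mathbb E\mathcal L(\mathrm H_0+\mathrm H_0^*)$. ∎
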